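# Identifying dispensable decisions from the graph of a game is undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Antos and Pfeffer use the graph of a Multi-Agent Influence Diagram (MAID) to find decisions that can be ignored when calculating a Nash equilibrium. We show that no algorithm finds all such decisions. It is undecidable whether every game on a given graph, with finite action sets of any size, has an equilibrium in which a given decision is made uniformly at random. The number of agents is unbounded, but each moves only once, and the result holds for both Nash and sequential equilibrium. Unless PPAD ⊆ FP, it is also undecidable whether the games on a given graph can be solved in polynomial time. Moreover, we exhibit a fixed graph whose games can be solved in polynomial time but become PPAD-hard once irrelevant observations are pruned.

## 1 INTRODUCTION

A model of strategic interaction has a qualitative part, which says what each agent sees and cares about, and a quantitative part, which lists actions, probabilities and payoffs. Multi-agent influence diagrams (MAIDs) [Koller and Milch 2001] record the qualitative part as a graph. Finding a Nash equilibrium is PPAD-complete even for two agents [Chen et al. 2009], so it is attractive to shrink a game using its graph before looking at any numbers.

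Antos and Pfeffer [2008] do this in polynomial time. Their algorithm replaces a decision by a uniformly random move when it takes part in none of the four reasoning patterns of Pfeffer and Gal [2007]. It also prunes observations by the method of Milch and Koller [2008]. The savings can be exponential, and the output is maximal with respect to these two rules. One may hope that further rules would capture everything the graph implies. For a single agent, complete graphical criteria for the value of information are known with one decision [Everitt et al. 2021] and with sufficient recall [van Merwijk et al. 2022], and there is partial progress beyond these cases [Carey et al. 2024]. Hammond et al. [2023] call for multi-agent generalizations. Likewise, the graph classes of bounded in-degree on which pure equilibria of graphical games are easy to find have been characterized [Jiang and Safari 2010]. Hardness results for MAIDs such as those of Fox et al. [2023] do not rule out criteria of this kind, because they take the numbers as input.

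We establish two limits on simplification. The first is that it cannot be completed, even when each agent moves once. Whether a decision can be ignored in all finite games on a graph is undecidable. For every sound algorithm that reads only the graph, there are graphs on which it eliminates nothing although all but a constant number of the decisions can be ignored. The missed decisions matter: in our construction they separate graphs that are solvable in polynomial time from graphs that are PPAD-hard.

The proof encodes Diophantine equations in the numbers of actions available to the agents. An agent can be held to a constant action by threats if the agents who watch it have enough spare actions to report what it did. Punishing an agent down to its maximin value is the idea behind the folk theorem, which Littman and Stone [2005] used to compute equilibria of repeated games. Reporting deviations through other agents appears in [Ben-Porath and Kahneman 1996] and [Renault and Tomala 1998]. Closest in spirit is the undecidability of network coding [Li 2022], where a network is given and its alphabet is free. That proof uses word problems for finite groups, and we do not rely on it.

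The second limit is that simplification can be harmful. Milch and Koller observed that pruning may lose equilibria that all agents prefer. We show that it can also turn a polynomial-time problem into a PPAD-hard one.

## 2 PRELIMINARIES

A *MAID graph* is a directed acyclic graph of chance, decision and utility nodes, in which utility nodes have no children. Throughout, each agent owns exactly one decision $d$ and one utility node $U_d$, and we identify the agent with $d$. In particular, all agents have perfect recall. An *observation* of $d$ is a configuration of its parents $\mathbf{Pa}(d)$.

A *game on* the graph gives each chance and decision node a finite nonempty domain, each chance node a conditional probability table, and each utility node a real function of its parents. A strategy for $d$ maps observations to distributions on $\mathrm{Dom}(d)$. A strategy profile is a *Nash equilibrium* exactly when every agent uses only optimal actions at every observation of positive probability. We write $\mathrm{I}[\cdot]$ for an indicator and $[N]$ for $\{1,\dots,N\}$.

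**Definition 1.** *A decision, or a set of decisions, is* dispensable in a game *if the game has a Nash equilibrium in which each of these decisions is uniformly random at every observation. It is* dispensable in a graph *if it is dispensable in every game on that graph.*

Antos and Pfeffer call a simplification *legitimate* if each equilibrium of the simplified game, with uniform play at the eliminated decisions, is an equilibrium of the original. The simplified game has an equilibrium by Nash's theorem. Hence a legitimate method that reads only the graph can eliminate only decisions that are dispensable in it.

**Definition 2.** *A graph is* tractable *if some polynomial-time algorithm finds a Nash equilibrium of every game on it, given explicit domains and rational tables. The algorithm may depend on the graph.*

Our equilibria involve threats, and we want these to be credible. For agents who move once, the definition of Kreps and Wilson [1982] reads as follows.

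**Definition 3.** *A profile $\sigma$ is a* sequential equilibrium *if it is a limit of fully mixed profiles $\sigma^\varepsilon$ with the following property. For every decision $d$ and every observation $o$ that is possible under $\sigma^\varepsilon$, the actions that $\sigma$ uses at $o$ maximize*
$$\pi_d(o,a)=\lim_{\varepsilon\to0}\mathbf{E}^{\sigma^\varepsilon}[U_d\mid \mathbf{Pa}(d)=o,\ d=a].$$

If $o$ has positive probability under $\sigma$, then $\pi_d(o,a)$ is the payoff of $a$ at $o$ against $\sigma$. Optimality at these observations alone therefore makes $\sigma$ a Nash equilibrium.

We use the decidability of the first-order theory of the reals [Tarski 1951] and the following theorem of Davis, Putnam, Robinson and Matiyasevich.

**Theorem 1.** *Every recursively enumerable (r.e.) set of positive integers has the form $\{x:\exists\,\mathbf{y}\ f(x,\mathbf{y})=g(x,\mathbf{y})\}$, where $\mathbf{y}$ is a tuple of positive integers and $f,g$ are nonzero polynomials with positive integer coefficients* (see [Davis 1973]).

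## 3 ENCODING ARITHMETIC IN MAIDs

In this section we turn a system of inequalities into a MAID graph. For a vector $q$ of $n$ positive integers and $I\subseteq[n]$, let $q(I)=\prod_{i\in I}q_i$, so that $q(\emptyset)=1$.

**Definition 4.** *A* test *is a triple $(L,A,B)$ of pairwise disjoint subsets of $[n]$ with $L\neq\emptyset$. The vector $q$* passes *it if*
$$q(L)-1>q(A)\,\big(q(B)-1\big).$$
*A* system *is a nonempty list of tests. A* solution *is a vector that passes all of them.*

Let $\Phi$ be a system with tests $(L_j,A_j,B_j)$ for $j\in[m]$, and put $K_j=A_j\cup B_j$. For $k\ge1$, Table 1 defines a graph $G(\Phi,k)$ with $3n+3m+k+2$ decisions. A set used as a subscript denotes a tuple, $S$ denotes $(S_1,\dots,S_n)$, and $W_0$ means $H$. The rows give a topological order once the $X_j$ and $W_j$ are interleaved.

| Node | Type | Parents | Parents of its utility |
|---|---|---|---|
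| $S_i$ | chance | none | |
| $T_i$ | decision | $S_i$ | $S_i,\ T_i$ |
| $V_i$ | decision | $S_i$ | $R_i,\ V_i$ |
| $Y_j$ | decision | $S,\ T_{K_j},\ V_{L_j}$ | $Y_j,\ Z_j$ |
| $R_i$ | decision | $S$, each $Y_j$ with $i\in K_j$ | $T_i,\ R_i$ |
| $Z_j$ | decision | $S_{L_j},\ S_{B_j},\ R_{K_j}$ | $V_{L_j},\ Z_j$ |
| $O$ | chance | none | |
| $H$ | decision | $O$ | $O,\ W_m$ |
| $X_j$ | chance | $Y_j,\ W_{j-1}$ | |
| $W_j$ | decision | $X_j$ | $Y_j,\ W_j$ |
| $D_l$ | decision | none | $F$ |
| $J$ | chance | $H,\ D_1,\dots,D_k$ | |
| $F$ | decision | $J$ | $H,\ F$ |

Table 1: The graph $G(\Phi,k)$, with $i\in[n]$, $j\in[m]$ and $l\in[k]$

Think of $q_i$ as the number of actions of the *relay* $R_i$. The wishes of $Z_j$ are shaped by the $V_i$ with $i\in L_j$, and theirs by the $R_i$. In effect $Z_j$ has at most $q(L_j)-1$ alternatives to its normal action. It cannot see $Y_j$, but it sees the relays in $K_j$, who can. It can predict the normal behavior of the relays in $B_j$ but not of those in $A_j$. So there are $q(A_j)(q(B_j)-1)$ joint actions that it can recognize as reports. If test $j$ fails, there are enough reports to call for any alternative, and this threat can hold $Y_j$ to a constant action.

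The remaining nodes use the pattern that Pfeffer and Gal call revealing-denying. Each $W_{j-1}$ controls what $W_j$ learns about $Y_j$. If even one $Y_j$ is constant, the chain is cut and $H$ has no reason to vary its action. The $D_l$ control only what $F$ learns about $H$, so they then have nothing at stake.

### 3.1 Proof of correctness

We start with the case in which the $D_l$ matter. Let $q$ be any vector of positive integers. Let $\Gamma$ be a $k$-player normal-form game, with set of action profiles $\Delta$ and payoffs $\Gamma_l$. Define a game $M(q,\Gamma)$ on $G(\Phi,k)$ as follows.

- $S_i$ is uniform on $[q_i]$. The agents $T_i,R_i,V_i$ have domain $[q_i]$ and receive $\mathrm{I}[T_i=S_i]$, $\mathrm{I}[R_i=T_i]$ and $\mathrm{I}[V_i=R_i]$, respectively.
- $Y_j$ and $Z_j$ have domain $Q_j=\prod_{i\in L_j}[q_i]$. Agent $Y_j$ receives $\mathrm{I}[Y_j\ne Z_j]$, and $Z_j$ receives $\mathrm{I}[Z_j=V_{L_j}]$.
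- $O$ is a fair bit and $H$ is binary. Agent $H$ receives 1 if $\mathrm{I}[W_m\neq\bot]=O$, and 0 otherwise.
- $X_j$ and $W_j$ have domain $Q_j\cup\{\bot\}$. We let $X_1=Y_1$ with probability $(1+H)/3$. For $j>1$, we let $X_j=Y_j$ if $W_{j-1}\ne\bot$. In all other cases $X_j=\bot$. Agent $W_j$ receives 0 for playing $\bot$, 1 for matching $Y_j$, and $-q(L_j)$ otherwise.
- $D_l$ has the actions of player $l$ in $\Gamma$. Fix distinct rationals $\theta_\gamma\in(\frac12,1)$ for $\gamma\in\Delta$, equally spaced. The value of $J$ is a pair $(\gamma,\beta)$. With probability $\frac12$ we set $\gamma=(D_1,\dots,D_k)$, and otherwise $\gamma$ is uniform on $\Delta$. The bit $\beta$ then equals $H$ with probability $\theta_\gamma$.
- $F$ has the same domain as $J$ and receives $-(\theta(F)-H)^2$, where $\theta(\gamma,1)=\theta_\gamma$ and $\theta(\gamma,0)=1-\theta_\gamma$. If $F=(\gamma,\beta)$, then $D_l$ receives $\Gamma_l(\gamma)$.

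**Lemma 1.** *In every Nash equilibrium of $M(q,\Gamma)$, we have $Z_j=S_{L_j}$ almost surely. If $q$ passes test $j$, then also $Y_j\ne S_{L_j}$ almost surely.*

*Proof.* Agent $T_i$ can secure payoff 1 by copying $S_i$, so $T_i=S_i$ almost surely. Since $T_i$ is not a descendant of $R_i$, the same argument gives $R_i=S_i$. Next, $R_i$ is not a descendant of $V_i$, because no test has $i$ in both $L_j$ and $K_j$. Hence $V_i=S_i$, and in the same way $Z_j=S_{L_j}$.

Drop the subscript $j$ from the sets, and suppose that the event $S=s,\ Y_j=s_L$ has positive probability. Given $S=s$, the observation of $Y_j$ is almost surely $(s,s_K,s_L)$. The action $s_L$ earns 0 there, so every other action $y$ must earn 0 too. For each $y\ne s_L$, pick a value $r^y$ of $R_K$ that has positive probability after this deviation. At the observation $(s_L,s_B,r^y)$, agent $Z_j$ must play $y$ with certainty. In particular, the $r^y$ are distinct.

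If $r^y_B=s_B$, then this observation also arises in equilibrium, when $(S_L,S_A,S_B)=(s_L,r^y_A,s_B)$. But there $Z_j$ plays $s_L$. So $r^y_B\ne s_B$ for all $y\neq s_L$. Counting gives $q(L)-1\le q(A)(q(B)-1)$, and $q$ fails the test. □

**Lemma 2.** *Suppose that a Nash equilibrium of $M(q,\Gamma)$ has $Y_j\ne S_{L_j}$ almost surely for every $j$. Then the strategies of $D_1,\dots,D_k$ form a Nash equilibrium of $\Gamma$.*

*Proof.* For every $y$ we have $\Pr(Y_j=y)\le\Pr(S_{L_j}\ne y)=1-1/q(L_j)$. The event $\mathcal E=\{X_1\neq\bot\}$ is independent of $(Y_1,\dots,Y_m)$.

We claim that, almost surely, $X_j=W_j=Y_j$ on $\mathcal E$ and $X_j=W_j=\bot$ off $\mathcal E$. The statement about $X_j$ holds by definition for $j=1$, and follows from the statement about $W_{j-1}$ for $j>1$. On seeing $y\ne\bot$, agent $W_j$ knows $Y_j$ and must play $y$. On seeing $\bot$, it learns nothing about $Y_j$. Any guess then earns at most $(1-1/q(L_j))-1<0$, so it plays $\bot$. This proves the claim.

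A deviation by $H$ changes neither the support of $(Y_1,\dots,Y_m,X_1)$ nor the conditional law of $W_m$ given these variables. So even after a deviation, $W_m\neq\bot$ exactly on $\mathcal E$. Agent $H$ thus earns $2/3$ by playing $O$ and $1/3$ otherwise. Hence $H=O$ is a fair bit, independent of the $D_l$.

Every value of $J$ has positive probability, and $\Pr(H=1\mid J)=\theta(J)$. Expected squared error is minimized only at the conditional mean, and $\theta$ is injective. So the strategy of $F$ is to copy $J$. The expected payoff of $D_l$ at any action profile is therefore $\frac12\Gamma_l(D_1,\dots,D_k)$ plus a constant. □

We now turn to the opposite direction, which must hold for an arbitrary game $M$ on $G(\Phi,k)$. Order every domain, and let a *best reply* always mean the first optimal action. Let $\tau_i$, $\rho_i$, $\nu_i$ and $\zeta_j$ be the best-reply functions of $T_i$, $R_i$, $V_i$ and $Z_j$ to the values of $S_i$, $T_i$, $R_i$ and $V_{L_j}$, respectively. These are read directly from the utility tables.

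**Lemma 3.** *Choose sets $C_i$ with $\mathrm{Im}\,\rho_i\subseteq C_i\subseteq\mathrm{Dom}(R_i)$, and suppose that the vector $q_i=|C_i|$ fails some test. Then $M$ has a Nash equilibrium in which $D_1,\dots,D_k$ play uniformly. If $C_i=\mathrm{Im}\,\rho_i$ for all $i$, the equilibrium is sequential. For fixed $\Phi$ and $k$ and rational tables, it can be computed in polynomial time.*

*Proof.* Let $j$ be a failed test, and drop the subscript $j$ from its sets. Below, $s$ ranges over the values of $S$ with positive probability. Define the *default* actions
$$t_i(s)=\tau_i(s_i),\qquad r_i(s)=\rho_i(t_i(s)),\qquad v_i(s)=\nu_i(r_i(s)).$$

*The reports.* Let $\Lambda=\prod_{i\in L}\nu_i(C_i)$. This set contains every $v_L(s)$ and has at most $q(L)$ elements. Since the test fails, there is an injection
$$\phi_s:\ \Lambda\setminus\{v_L(s)\}\ \longrightarrow\ \Big\{r\in\prod_{i\in K}C_i:\ r_B\ne r_B(s)\Big\}.$$
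Its domain and codomain depend only on $(s_L,s_B)$, and we choose $\phi_s$ to do so as well.

Write $u(y,v)$ for the payoff of $Y_j$ when it plays $y$ and $Z_j$ plays $\zeta_j(v)$. Let the punishment $p(y)$ minimize $u(y,\cdot)$ on $\Lambda$, and let $y^*$ maximize $u(y,p(y))$. Call $(s,y)$ *reported* if $y\ne y^*$ and $p(y)\ne v_L(s)$. Set
$$\big(\hat v(s,y),\hat r(s,y)\big)=\begin{cases}\big(p(y),\ \phi_s(p(y))\big)&\text{if $(s,y)$ is reported,}\\ \big(v_L(s),\ r_K(s)\big)&\text{otherwise.}\end{cases}$$
For $i\in K$, let $\hat t_i(s,y)$ be a preimage of $\hat r_i(s,y)$ under $\rho_i$ if there is one, and any action of $T_i$ if not.

*The profile.* Define $\sigma$ as follows.

- All $T_i$ and $V_i$, and the $R_i$ with $i\notin K$, play their defaults. Each $R_i$ with $i\in K$ plays $\hat r_i(S,Y_j)$.
- $Y_j$ always plays $y^*$. Each $Y_h$ with $h\ne j$ plays the best reply to $Z_h=\zeta_h(v_{L_h}(S))$.
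- $H$ plays a fixed action, and the $D_l$ play uniformly.
- Each remaining decision $d$, namely $Z_h$, $W_h$ or $F$, plays the first maximizer of $\pi_d(o,\cdot)$.

In $\sigma^\varepsilon$ the $D_l$ remain uniform. Every other agent trembles to each action other than its prescribed one with the following probability:

- $\varepsilon$, for $T_i$, $V_i$ and $H$;
- $\varepsilon^2$, for a tremble of $Y_j$ to $y$ at an observation $(s,\hat t(s,y),\hat v(s,y))$;
- $\varepsilon^{n+3}$, in all other cases. We call these trembles *rare*.

The definition is not circular. The utility of $Z_h$, $W_h$ or $F$ depends only on its own action and on earlier nodes, so their strategies can be defined in topological order. The limits exist because they are limits of bounded rational functions of $\varepsilon$. At observations that are impossible under $\sigma^\varepsilon$, the choice is arbitrary.

*The beliefs.* The probability that some rare tremble occurs is $O(\varepsilon^{n+3})$. Fix $s$ and $y\ne y^*$. Since $|K|+|L|\le n$, the event
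$$S=s,\quad T_K=\hat t(s,y),\quad V_L=\hat v(s,y),\quad Y_j=y,\quad\text{no rare tremble}\tag{1}$$
has probability $\Omega(\varepsilon^{n+2})$. Every other way of reaching $S=s,\ Y_j=y$ involves a rare tremble. So given $S=s$ and $Y_j=y$, the probability of (1) tends to 1.

When all relays play their defaults, each $Z_h$ sees an observation that has positive probability under $\sigma$. It believes that $V_{L_h}=v_{L_h}(s)$ and plays $\zeta_h(v_{L_h}(s))$.

Now let $(s,y)$ be reported, and consider the observation $(s_L,s_B,\hat r(s,y))$ of $Z_j$. By (1) it has probability $\Omega(\varepsilon^{n+2})$, so rare trembles do not affect the limiting belief. Take any outcome without rare trembles that produces it, say with $S=s'$ and $Y_j=y'$. Then $s'$ agrees with $s$ on $L\cup B$, and $\hat r(s',y')=\hat r(s,y)$. The $B$-part of this tuple differs from $r_B(s')$, so $(s',y')$ is reported. Since $\phi_{s'}=\phi_s$ is injective, $p(y')=p(y)$. The tremble to $y'$ was not rare, so $V_L=\hat v(s',y')=p(y)$. Therefore $Z_j$ plays $\zeta_j(p(y))$.

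If $y\neq y^*$ and $(s,y)$ is not reported, then the relays play their defaults and $v_L(s)=p(y)$. In both cases, then, a deviation to $y$ is answered by $\zeta_j(p(y))$.

*Optimality.* The agents $T_i$, $Z_h$, $W_h$ and $F$ act optimally by definition. We check the others.

1. At any observation of $Y_j$ with $S=s$, an action $y\ne y^*$ earns
$$u(y,p(y))\le u(y^*,p(y^*))\le u(y^*,v_L(s)).$$
The last term is the payoff of $y^*$.

2. Given any observation and action of $V_i$, or of $Y_h$ with $h\neq j$, the probability that $Y_j=y^*$ tends to 1. In the limit all relays play their defaults and $Z_h=\zeta_h(v_{L_h}(S))$. The prescribed actions are best replies to these values.

3. Consider $R_i$. Under $\sigma^\varepsilon$ the strategies of the $Y_h$ with $h\ne j$ depend only on $S$, so their actions add no information about $T_i$. If $i\notin K$ or $Y_j=y^*$, then $R_i$ believes that $T_i=t_i(s)$, and its default is optimal. This covers all observations of positive probability under $\sigma$. If $i\in K$ and $Y_j=y\ne y^*$, then by (1) it believes that $T_i=\hat t_i(s,y)$. When $C_i=\mathrm{Im}\,\rho_i$, its best reply is the prescribed $\hat r_i(s,y)$.

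4. Let $x$ be a value of $X_j$ that has positive probability when $H$ plays some action and the others follow $\sigma$. Under $\sigma^\varepsilon$ we have $\Pr(X_j=x)=\Omega(\varepsilon)$ and $\Pr(Y_j\ne y^*)=O(\varepsilon^2)$. So at every such $x$, agent $W_j$ plays its best reply to $y^*$. Thus $W_j$ takes the same value whatever $H$ does. Every directed path from $H$ to $W_m$ contains $W_j$, so $H$ is indifferent among its actions.

5. Since $H$ is constant, $F$ plays one and the same action at all values of $J$ that have positive probability under $\sigma$. The $D_l$ are fully mixed, so their deviations lead to no other values of $J$. Each $D_l$ is therefore indifferent among its actions.

Finally, a fixed graph has a constant number of nodes, so the number of joint outcomes is polynomial in the size of $M$. Their probabilities are polynomials in $\varepsilon$ of bounded degree. All the best replies, injections and limits above can thus be computed in polynomial time. □

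Together the lemmas give a sharp division.

**Theorem 2.** *Let $G=G(\Phi,k)$.*

*(a) If $\Phi$ has no solution, then every game on $G$ has a sequential equilibrium in which $D_1,\dots,D_k$ play uniformly, and $G$ is tractable.*

*(b) If $\Phi$ has a solution, then no decision is dispensable in $G$. Moreover, finding a Nash equilibrium of a $k$-player normal-form game reduces in polynomial time to finding one of a game on $G$.*

*Proof.* For (a), apply Lemma 3 with $C_i=\mathrm{Im}\,\rho_i$. For (b), fix a solution $q$. By Lemmas 1 and 2, the map $\Gamma\mapsto M(q,\Gamma)$ is the required reduction. If each player of $\Gamma$ has two actions, one strictly dominant, then no $D_l$ is dispensable in $M(q,\Gamma)$. Neither is $H$, which must copy $O$. Every other decision is a parent of its own utility, so in some game on $G$ it is paid only for playing the first of two actions. □

### 3.2 Complexity of simplification

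It remains to see what systems of tests can express. Call a relation on the positive integers *definable* if it is the projection, onto some of the variables, of the set of solutions of a system. Definable relations are closed under conjunction and existential quantification.

**Lemma 4.** *The relations $x=1$, $x=y$, $xy=z$ and $x+y=z$ are definable, and so is every r.e. set of positive integers. Deciding whether a system has a solution is r.e.-complete.*

*Proof.* A test with $A=\emptyset$ says that $q(L)>q(B)$. Next, for disjoint and possibly empty $L,A,B$, we define the relation
$$q(L)>g,\qquad\text{where } g=q(A)(q(B)-1).\tag{2}$$
Introduce new variables $a,b$ and impose the two tests
$$b>a,\qquad q(L)\,a-1>b\,q(A)(q(B)-1).$$
They imply $q(L)a>bg\ge ag$, which gives (2). Conversely, if $q(L)\ge g+1$, take $a=g+2$ and $b=g+3$. Then $q(L)a-1\ge g^2+3g+1>bg$.

With $A=\emptyset$, relation (2) says that $q(L)\ge q(B)$. This defines $x=1$, $x=y$ and $xy=z$. Since we can now make equal copies of a variable, disjointness is no longer a restriction. In particular, the following relation is definable:
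$$\mathrm{Next}(x,y):\qquad x<y\ \text{ and }\ x^2>y(x-1).$$
For $x\ge2$ it holds exactly when $y=x+1$, because $(x+1)(x-1)<x^2\le(x+2)(x-1)$. The constant 2 is then definable as the only $x>1$ for which some $y$ satisfies $\mathrm{Next}(x,y)$ and $\mathrm{Next}(y,x^2)$. For all $x\geq 1$, we now have $y=x+1$ exactly when $\mathrm{Next}(x,y)$ and $y\le2x$.

Addition follows from an identity of Robinson [1949], which is checked by expanding both sides:
$$x+y=z\iff(xz+1)(yz+1)=z^2(xy+1)+1.$$
By Theorem 1, every r.e. set is definable. Take a system defining an r.e.-complete set in the variable $x$. Given $N$, we can effectively add tests saying that $x=N$. The result has a solution exactly when $N$ is in the set. Solvability is itself r.e., by exhaustive search. □

**Theorem 3.** *The following hold for graphs in which each agent has one decision and one utility node.*

1. *Whether a given decision is dispensable in a given graph is undecidable, and in fact co-r.e.-complete. It remains undecidable if Definition 1 asks for a sequential equilibrium.*
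2. *Unless PPAD ⊆ FP, whether a given graph is tractable is undecidable.*
3. *Consider any algorithm that reads a graph and outputs only decisions that are dispensable in it. There is a constant $c$ such that, for every $k\geq 1$, the algorithm outputs nothing on some graph with $k+c$ decisions, of which $k$ form a dispensable set.*
4. *No computable function of the graph bounds the domain sizes needed to show that a decision is not dispensable.*

*Proof.* By Theorem 2, $D_1$ is dispensable in $G(\Phi,1)$ exactly when $\Phi$ has no solution, under either notion of equilibrium. Lemma 4 gives the hardness in part 1. For fixed domain sizes, the statement that some choice of tables has no Nash equilibrium with $d$ uniform is a first-order sentence over the reals, and so is decidable. Searching over all sizes shows that non-dispensability is r.e. A computable bound on the sizes would make it decidable, which proves part 4.

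If $\Phi$ has no solution, then $G(\Phi,2)$ is tractable. If $\Phi$ has a solution and $G(\Phi,2)$ is tractable, then two-player games can be solved in polynomial time, and PPAD ⊆ FP [Chen et al. 2009]. This proves part 2.

For part 3, consider the systems $\Phi$ such that the algorithm outputs a decision of $G(\Phi,k)$ for some $k$. They form an r.e. set, and by Theorem 2(b) none has a solution. The set of all systems without a solution is not r.e., so some such system is missed for every $k$. Apply Theorem 2(a) to it, with $c=3n+3m+2$. □

Bounding the domains restores decidability, but the problem remains hard.

**Theorem 4.** *There is a constant $\kappa$ for which it is coNP-hard to decide, given a graph and a decision, whether the decision is dispensable in all games on the graph with domains of size at most $\kappa$.*

*Proof.* One-in-three satisfiability without negations is NP-complete [Garey and Johnson 1979]. Represent false by 1 and true by 2, so that a clause becomes $xyz=2$. Fix one system defining this relation, and form $\Phi$ from one copy of it per clause, with separate auxiliary variables. If the formula is unsatisfiable, then $D_1$ is dispensable in $G(\Phi,1)$. Otherwise $\Phi$ has a solution $q$ whose entries are bounded by an absolute constant, as are the sizes $|L_j|$. Let $\Gamma$ be a one-player game with two actions of different payoffs. All domains of $M(q,\Gamma)$ then have bounded size, and $D_1$ is not dispensable in it. □

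## 4 AN EXAMPLE

Consider five variables $x,y,z,a,b$ and the five tests
$$y>1,\qquad z>1,\qquad b>a,\qquad xa-1>b(yz-1),\qquad yza-1>b(x-1).$$
As in the proof of Lemma 4, the last three force $x=yz$. When $x=yz$, they are passed with $a=x+1$ and $b=x+2$. The system therefore defines the composite numbers. For $k=1$ its graph has 33 agents. Let $R$ be the relay for $x$.

Suppose we are told only that $R$ has seven actions. Whatever the other domains are, the numbers of actions of the five relays fail some test. By Lemma 3 with $C_i=\mathrm{Dom}(R_i)$, there is a Nash equilibrium in which $D_1$ plays uniformly.

Suppose instead that $R$ has six actions, and take $(x,y,z,a,b)=(6,2,3,7,8)$. In each of the last two tests there are 41 deviations to deter and only 40 reports. The first three tests are passed as well. In the resulting game $M(q,\Gamma)$, every equilibrium requires $D_1$ to solve $\Gamma$.

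Thus, for $N\geq2$, the decision $D_1$ can be ignored in all games on this graph in which $R$ has $N$ actions *if and only if $N$ is prime*. We can describe exactly which sets arise in this way.

**Theorem 5.** *A set $P$ of positive integers is r.e. if and only if there is a graph with decisions $D$ and $R$ such that $P$ is the set of values of $|\mathrm{Dom}(R)|$ over the games on that graph in which $D$ is not dispensable.*

*Proof.* Every such set is r.e., by the search in the proof of Theorem 3. Conversely, let $\Phi$ define $P$ in its first variable, and take $G(\Phi,1)$ with $D=D_1$ and $R=R_1$. If $N\in P$, apply Lemmas 1 and 2 to a solution with $q_1=N$ and a game $\Gamma$ with two actions of different payoffs. If $|\mathrm{Dom}(R_1)|\notin P$, apply Lemma 3 with $C_i=\mathrm{Dom}(R_i)$. □

## 5 PRUNING CAN MAKE A GAME HARDER

Antos and Pfeffer argue that their algorithm is cheap enough to run even when it saves little. The construction reveals a cost that is separate from its running time.

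Their pruning phase, taken from [Milch and Koller 2008], first disables all edges into decisions. It then repeatedly enables an edge into a decision $d$ if its tail is d-connected to $U_d$, given $d$ and its other parents, in the graph without the disabled edges. Edges that are never enabled are deleted. Milch and Koller show that every Nash equilibrium of the pruned game is one of the original.

**Theorem 6.** *There is a fixed graph with 16 agents on which a sequential equilibrium of every game can be found in polynomial time, while finding a Nash equilibrium of the pruned game is PPAD-hard.*

*Proof.* Let $\Phi$ consist of the tests $q_1>q_2$ and $q_2>q_1$, and take $G(\Phi,2)$. There is no solution, so the first claim follows from Lemma 3.

We show that no edge from a decision into any $Y_j$, $R_i$ or $Z_j$ is ever enabled. Suppose none has been so far, and let $d$ be one of these agents. By Table 1, each parent of $U_d$ then has as its own parents only nodes $S_i$ that $d$ observes. Also, $d$ observes no parent of $U_d$. Restrict the current graph to $U_d$, the nodes that $d$ observes, and their ancestors; this does not affect the d-separation test. Every path from $U_d$ to a decision observed by $d$ now passes through an observed root $S_i$, where it is blocked. Hence no edge from a decision into $d$ can be the next one enabled.

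In particular, pruning deletes every edge $R_i\to Z_j$. Take any equilibrium of the pruned version of $M((2,2),\Gamma)$. It is an equilibrium of the original game, so $Z_j=S_{L_j}$ almost surely by Lemma 1. Agent $Y_j$ cannot affect $Z_j$, and it can secure payoff 1 by avoiding $S_{L_j}$. It therefore does so almost surely. By Lemma 2, $D_1$ and $D_2$ play an equilibrium of the arbitrary two-player game $\Gamma$. □

The last paragraph of the proof applies to any legitimate simplification that deletes the edges $R_i\to Z_j$.

## 6 DISCUSSION

Our results are consistent with the earlier completeness theorems. Pfeffer and Gal [2007] show that when a reasoning pattern holds, there are parameters for which the agent cares about its decision. This does not say that it cares in every equilibrium. Milch and Koller [2008] delete as many edges as possible subject to *all* equilibria of the reduced game being equilibria of the original. Dispensability asks only for *one* equilibrium in which a decision can be ignored, which is what a solver looking for a single equilibrium needs. It is this weaker requirement that has no computable characterization.

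The undecidability depends on quantifying over action sets of all finite sizes. In a single game with rational tables, dispensability is decidable. The number of agents also grows with the system of tests, and we prove nothing about two-agent MAIDs. The degree of the polynomial in Theorem 2(a) depends on the graph.

Finally, the threats in Theorem 2(a) are sequentially rational, but they rest on particular beliefs after a deviation. We make no claim for stronger refinements such as trembling-hand perfection, or under Pfeffer and Gal's restriction to well-distinguishing strategies. The exact statements about numbers of actions in Section 4 are for Nash equilibrium only.

## 7 CONCLUSION & FUTURE WORK

We have shown that the graph of a MAID can encode any Diophantine condition on the numbers of actions of some of its agents. As a result, no computable collection of reasoning patterns identifies exactly the decisions that can be ignored in every finite game on a graph. Unless PPAD ⊆ FP, no computable criterion identifies the tractable graphs either. We have also shown that pruning observations can turn a polynomial-time equilibrium problem into a PPAD-hard one.

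Complete criteria must therefore be sought under further restrictions. One candidate is a bounded number of agents with perfect recall. Another is a solution concept in which every action has positive probability, since our reports rely on joint actions that never occur in equilibrium.
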